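\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\def\x{\mb{x}}\def\y{\mb{y}}\def\z{\mb{z}}\def\u{\mb{u}}\def\w{\mb{w}}
\def\A{\mb{A}}\def\B{\mb{B}}\def\D{\mb{D}}\def\F{\mb{F}}\def\G{\mb{G}}
\def\bH{\mb{H}}\def\I{\mb{I}}\def\M{\mb{M}}\def\Q{\mb{Q}}\def\V{\mb{V}}
\def\W{\mb{W}}\def\X{\mb{X}}\def\Y{\mb{Y}}\def\Z{\mb{Z}}\def\bPi{\mb{\Pi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The minimax risk of adaptive Fourier sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider estimating an $s$-sparse vector $\x\in\mathbb{C}^n$ from $m$ of its Fourier coefficients, chosen adaptively and observed in noise of variance $\sigma^2$. Davenport, Massimino, Needell, and Woolf showed that the worst-case mean squared error is at least $\frac nm s\sigma^2$, however large the signal-to-noise ratio (SNR). In this paper we find the asymptotically exact high-SNR error. We prove that as $s\to\infty$ the factor $n/m$ can be replaced by $(n-s)/(m-s+o(m))$ for all $s\le m\le n$, even if the support is revealed in advance. This is an unbounded improvement as $m/s\to1$ with $s\le n/2$. For prime $n$ and $m\ge3s$, we give a two-stage procedure that attains the new bound on every support without being told the support. The lower bound rests on a concentration estimate for random circulant matrices that holds simultaneously for all choices of rows. As a complement, we show that if some nonzero entries may be weak, then for $1\ll s\ll n$ the error is at least $(1-o(1))\frac nm s\sigma^2\log(n/s)$, and a nonadaptive design attains this once $m\gg s\log^2 s\log n$.
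\end{abstract}

\section{Introduction}

Imagine an instrument that reports noisy Fourier coefficients of a sparse vector, one at a time, and lets us decide which coefficient to request next. How accurately can the vector be estimated? Davenport, Massimino, Needell, and Woolf~\cite{DMNW} posed this question and proved a lower bound that persists at every signal-to-noise ratio (SNR). Our aim is to replace their bound by the exact asymptotic answer.

Let $\F$ be the $n\times n$ discrete Fourier transform (DFT) matrix, with entries $n^{-1/2}\exp(-2\pi\sqrt{-1}\,tj/n)$ for $0\le t,j<n$. We observe
\begin{equation}\label{eq:model}
y_i=\mb{a}_i\x+z_i,\qquad i=1,\dots,m,
\end{equation}
where each $\mb{a}_i$ is a row of $\F$, chosen using the earlier observations and any auxiliary randomness. Rows may be repeated. Since the measurements are complex, we take the $z_i$ to be independent circular complex Gaussians with $\E|z_i|^2=\sigma^2$. We write $\A$ for the matrix of chosen rows and $\A_\Lambda$ for its restriction to a set $\Lambda$ of columns. An infimum over $\widehat\x$ ranges over both the sensing strategy and the estimator. Before describing our results, we recall what is known with and without adaptivity.

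\subsection{Nonadaptive sensing}

For a well-chosen fixed matrix with sufficiently many unit-norm rows, the worst-case mean squared error (MSE) is of order $\frac nm s\sigma^2\log(n/s)$, and no fixed matrix gives a smaller order~\cite{CD}. The leading constant is known for direct observations~\cite{DJHS} and for Gaussian matrices~\cite{SC,GGWM}. The logarithm is the cost of entries too weak to be located. When the support $\Lambda$ can be found reliably, the relevant quantity is instead the least squares error $\sigma^2\tr(\A_\Lambda^*\A_\Lambda)^{-1}$.

If the DFT rows and the support are independent random sets of sizes proportional to $n$, the spectrum of $\A_\Lambda^*\A_\Lambda$ follows the MANOVA law~\cite{TCSV,Farrell}. The same law governs random supports for equiangular tight frames~\cite{Kunisky}, and it was conjectured to be the most favorable spectrum a fixed matrix can have (see~\cite{HGMZ}). Its inverse moment corresponds to an MSE of
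\begin{equation}\label{eq:manova}
\frac{n-s}{m-s}\,s\sigma^2 .
\end{equation}
These statements concern rows that are independent of the support, so they place no limit on an adaptive procedure.

\subsection{Adaptive sensing}

If arbitrary unit-norm rows may be chosen adaptively, the worst-case MSE is still at least a constant times $\frac nm s\sigma^2$~\cite{ACD}. However, the difficult signals all have small amplitudes. At high SNR one can locate the support and then concentrate the rows on it, which gives an MSE of order $\frac sm s\sigma^2$ (e.g., see~\cite{MN}). In the absence of constraints, adaptivity therefore improves on~\eqref{eq:manova} by a factor of order $n/s$.

\subsection{Constrained sensing}

The main theorem of~\cite{DMNW} rules out such a gain for Fourier measurements. It states that, for every $R\ge0$,
\begin{equation}\label{eq:old}
M'(R):=\inf_{\widehat\x}\ \sup_{\|\x\|_0\le s,\ \|\x\|_2\ge R}\E\|\widehat\x-\x\|_2^2\ \ge\ \frac nm s\sigma^2 .
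\end{equation}
The proof fixes a support and uses the inequality $\tr(\A_\Lambda^*\A_\Lambda)^{-1}\ge s^2/\|\A_\Lambda\|_F^2$, which is tight only for orthogonal columns. This leaves open whether a procedure that has learned $\Lambda$ can pick rows making those columns nearly orthogonal, and so close the gap between~\eqref{eq:manova} and~\eqref{eq:old}.

A vector of large norm can still have weak entries, so we isolate the high-SNR problem by defining, for $R>0$,
\[
\mathcal X_\Lambda(R)=\{\x:\supp(\x)=\Lambda,\ |x_j|\ge R\text{ for }j\in\Lambda\},\qquad
M(R)=\inf_{\widehat\x}\ \sup_{|\Lambda|=s}\ \sup_{\x\in\mathcal X_\Lambda(R)}\E\|\widehat\x-\x\|_2^2 .
\]
Then $M(R)$ is nonincreasing and $M(R)\le M'(R)$. Our main result is that, as $s\to\infty$,
\begin{equation}\label{eq:main}
\lim_{R\to\infty}M(R)=(1+o(1))\,\frac{n-s}{m-s}\,s\sigma^2
\end{equation}
uniformly over primes $n$ and $3s\le m\le n$. The underlying lower bound needs neither of these restrictions and holds for every $R$.

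Two other lines of work are close to ours. For a \emph{known} support, results on subset selection~\cite{dHM,AB} provide rows whose MSE is at most~\eqref{eq:manova}. The lower bounds we know of for that problem~\cite{AB,KO} use specially constructed matrices and do not apply to the DFT. In another direction, Hassanieh, Indyk, Katabi, and Price~\cite{HIKP} proved that stable sparse approximation needs $\Omega(s\log(n/s)/\log\log n)$ adaptive Fourier samples. On that basis, it is suggested in~\cite{DMNW} that~\eqref{eq:old} might be improved by a factor of $\log n/\log\log n$ for some $R$. We will see that for $M'(R)$ the correct factor is $(1+o(1))\log(n/s)$, for all $R$, provided that $m$ is large enough. By~\eqref{eq:main}, no such factor survives when all the entries are strong.

\subsection{Organization}

Section~\ref{sec:lower} proves the high-SNR lower bound. Section~\ref{sec:upper} gives the matching procedure and deduces~\eqref{eq:main}. Section~\ref{sec:weak} treats signals with weak entries, and Section~\ref{sec:discussion} describes what remains open.

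\section{A sharp lower bound on adaptive performance}\label{sec:lower}

We now show that on some supports no choice of Fourier rows improves appreciably on~\eqref{eq:manova}.

\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is an $s_0$ with the following property. If $s_0\le s\le m\le n$, then there is a set $\Lambda$ of size $s$ such that, in the adaptive model~\eqref{eq:model} and for every $R>0$,
\begin{equation}\label{eq:lower}
\inf_{\widehat\x}\ \sup_{\x\in\mathcal X_\Lambda(R)}\E\|\widehat\x-\x\|_2^2\ \ge\ \max\left\{\frac nm,\ \frac{n-s}{(1+\varepsilon)m-s}\right\}s\sigma^2 .
\end{equation}
In particular, the right-hand side is a lower bound for $M(R)$ and $M'(R)$.
\end{theorem}

The procedure in~\eqref{eq:lower} may depend on $\Lambda$, so the bound also applies to the oracle scheme of~\cite{DMNW}. For $1\ll s\ll n$ it improves~\eqref{eq:old} by a factor approaching $2$ when $m=2s$, and approaching $11$ when $m=1.1s$.

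The natural candidate for $\Lambda$ is a random set. The difficulty is that the rows are chosen after $\Lambda$, and there can be more sets of rows than supports, so a direct union bound fails. We will show that the \emph{gradients} of the relevant spectral statistics, with respect to the indicator of $\Lambda$, form a set of small metric entropy as the rows vary. This gives concentration for all designs at once.

It is useful to allow rescaled rows and arbitrary frequencies, and the proof establishes Theorem~\ref{thm:lower} in that generality. Let $\mathcal A(m,N)$ be the set of $m\times N$ matrices with entries
\[
w_iN^{-1/2}\exp(-2\pi\sqrt{-1}\,\omega_ij),\qquad 0\le j<N,\quad \omega_i\in\mathbb R,\quad w_i\ge0,\quad \textstyle\sum_iw_i^2\le m .
\]
For $\lambda>0$ and a matrix $\X$ with singular values $\sigma_i(\X)$, put
\[
d_\lambda(\X)=\sum_i\frac{\sigma_i(\X)^2}{\sigma_i(\X)^2+\lambda}.
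\]
If $\X$ has $s$ columns, then
\begin{equation}\label{eq:ridge}
\tr(\X^*\X)^{-1}\ge\tr(\X^*\X+\lambda\I)^{-1}=\frac{s-d_\lambda(\X)}{\lambda},
\end{equation}
where the left side is $+\infty$ if $\X^*\X$ is singular. The function $t\mapsto t^2/(t^2+\lambda)$ on $[0,\infty)$ is increasing, $\lambda^{-1/2}$-Lipschitz, and takes values in $[0,1]$. The singular value inequalities of Weyl and Mirsky therefore give, for matrices with $m$ rows,
\begin{equation}\label{eq:perturb}
|d_\lambda(\X)-d_\lambda(\X')|\le\min\left\{\rank(\X-\X'),\ \sqrt{m/\lambda}\,\|\X-\X'\|_F\right\}.
\end{equation}

The proof uses five lemmas. Lemma~\ref{lem:bayes} reduces the theorem to a design problem, and Lemma~\ref{lem:fixed} treats one fixed design. Lemmas~\ref{lem:width} and~\ref{lem:words} lead to Lemma~\ref{lem:uniform}, which passes from one design to all of them. We begin with the diffuse prior argument of~\cite{DMNW}, adjusted to the class $\mathcal X_\Lambda(R)$.

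\begin{lem}\label{lem:bayes}
Let $|\Lambda|=s\le m$ and $\tau(\Lambda)=\inf_{\A\in\mathcal A(m,n)}\tr(\A_\Lambda^*\A_\Lambda)^{-1}$. Then the left-hand side of~\eqref{eq:lower} is at least $\sigma^2\tau(\Lambda)$.
\end{lem}

\begin{proof}
Write $\tau=\tau(\Lambda)$ and $\G=\A_\Lambda^*\A_\Lambda$. Fix $0<\eta<\lambda$ and $b>0$, and give $\x_\Lambda$ the prior $\mathcal{CN}(0,\sigma^2\eta^{-1}\I)$. The rule for choosing rows contributes a factor to the likelihood that does not involve $\x$. Hence the posterior is Gaussian with covariance $\sigma^2(\G+\eta\I)^{-1}\succeq\sigma^2(\G+\lambda\I)^{-1}$.

By Anderson's lemma, shifting a centered Gaussian vector can only decrease the probability that it lies in a given centered ball. Thus the posterior mean of $\min\{\|\widehat\x-\x\|_2^2,b\}$ is at least $\E\min\{\|\boldsymbol\xi\|_2^2,b\}$, where $\boldsymbol\xi\sim\mathcal{CN}(0,\sigma^2(\G+\lambda\I)^{-1})$. Now $\min\{t,b\}\ge t-t^2/b$, while
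\[
\E\|\boldsymbol\xi\|_2^2\ge\frac{\sigma^2\tau}{1+\lambda\tau},\qquad \E\|\boldsymbol\xi\|_2^4\le2(s\sigma^2/\lambda)^2 .
\]
The first bound holds because $t\mapsto t/(1+\lambda t)$ is increasing and subadditive. The prior probability that $\x\notin\mathcal X_\Lambda(R)$ is at most $sR^2\eta/\sigma^2$. The worst-case MSE on $\mathcal X_\Lambda(R)$ is therefore at least
\[
\frac{\sigma^2\tau}{1+\lambda\tau}-\frac{2(s\sigma^2/\lambda)^2}{b}-\frac{bsR^2\eta}{\sigma^2}.
\]
Let $\eta\to0$, then $b\to\infty$, and then $\lambda\to0$.
\end{proof}

In Lemmas~\ref{lem:fixed}--\ref{lem:uniform}, $h_0,\dots,h_{N-1}$ are independent Bernoulli variables of mean $p\in(0,1)$, and $S=\{j:h_j=1\}$. The next lemma uses the leave-one-out resolvent identities of random matrix theory. Equality in~\eqref{eq:fixed} is the equation satisfied by the MANOVA law.

\begin{lem}\label{lem:fixed}
Let $\A$ be a fixed $m\times N$ matrix with $\|\A\|_F^2\le m$. Put $s=pN$ and $d=\E\,d_\lambda(\A_S)$. Then $d\le\min\{s,m\}$ and
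\begin{equation}\label{eq:fixed}
\lambda\,d\,(N-d)\le(s-d)(m-d).
\end{equation}
\end{lem}

\begin{proof}
We may assume $\A\ne0$, so that $0<d<\min\{s,m\}$. Let $\u_j$ be the columns of $\A$. Set $\Q=(\I+\lambda^{-1}\A_S\A_S^*)^{-1}$, and define $\Q_j$ in the same way from $S\setminus\{j\}$, so that $\Q_j$ is independent of $h_j$. Put $q_j=\u_j^*\Q_j\u_j$ and $\phi_j=q_j/(\lambda+q_j)$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
\Q=\Q_j-h_j\frac{\Q_j\u_j\u_j^*\Q_j}{\lambda+q_j},\qquad
\I-\Q=\lambda^{-1}\Q\A_S\A_S^*=\sum_jh_j\frac{\Q_j\u_j\u_j^*}{\lambda+q_j}.
\end{equation}
Taking traces, $d=\E\tr(\I-\Q)=p\sum_j\E\phi_j$.

Let $\B=(\E\Q)^{-1/2}$ and $v_j=\u_j^*\B\Q_j\u_j/(\lambda+q_j)$. The eigenvalues of $\E\Q$ have average $1-d/m$, and $t\mapsto(1-t)/\sqrt t$ is convex. Hence
\begin{equation}\label{eq:vlower}
p\sum_j\E v_j=\tr\big(\B(\I-\E\Q)\big)\ge d\sqrt{\frac m{m-d}} .
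\end{equation}
To bound the same sum from above, let $r_j\ge0$ be the average of $\u_j^*\B\Q\B\u_j$ over $h_j$ alone. By the choice of $\B$ we have $\sum_j\E r_j=\|\A\|_F^2\le m$. When $\u_j\neq0$, \eqref{eq:SM} and the Cauchy--Schwarz inequality for $\Q_j$ give
\[
r_j=\u_j^*\B\Q_j\B\u_j-p(\lambda+q_j)|v_j|^2\ge|v_j|^2\left(\frac{(\lambda+q_j)^2}{q_j}-p(\lambda+q_j)\right).
\]
Equivalently, $|v_j|^2\le r_jf(\phi_j)/\lambda$ with $f(\phi)=\phi(1-\phi)/(1-p\phi)$, and this also holds when $\u_j=0$. Since $f''(\phi)=-2(1-p)/(1-p\phi)^3$, the function $f$ is concave on $[0,1]$. The Cauchy--Schwarz and Jensen inequalities now yield
\[
\Big(p\sum_j\E|v_j|\Big)^2\le\frac{p^2m}{\lambda}\sum_j\E f(\phi_j)\le\frac{p^2mN}{\lambda}f(d/s)=\frac{m\,d\,(s-d)}{\lambda(N-d)} .
\]
Comparing this with~\eqref{eq:vlower} proves~\eqref{eq:fixed}.
\end{proof}

A \emph{contraction} is a matrix of operator norm at most one. A matrix is \emph{monomial} if it has at most one nonzero entry in each row and in each column. For an $N\times N$ contraction, let
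\[
\nu(\X)=\frac1N\sum_{a,b}|X_{ab}|^4\le1 .
\]
Small values of $\nu$ mean that the entries are spread out; the DFT has $\nu=1/N$. The proof of the next lemma uses Maurey's method of random sparsification, which is familiar from work on the restricted isometry property~\cite{RV}.

\begin{lem}\label{lem:width}
Fix $N\times N$ contractions $\B_0,\dots,\B_r$, where $N\ge2$ and $r\ge1$. Let $\theta=(\M_1,\dots,\M_r)$, where each $\M_i$ ranges either over all diagonal contractions or over all monomial contractions. Let $\mb c(\theta)\in\mathbb C^N$ be the diagonal of
\[
\B_0\M_1\B_1\cdots\M_r\B_r=\X_i\M_i\X_i',
\]
where $\X_i$ and $\X_i'$ are the products to the left and right of $\M_i$. Suppose that $\delta\in[1/N,1]$ and that $\min\{\nu(\X_i),\nu(\X_i')\}\le\delta$ for all $i$ and $\theta$. If the $\xi_j$ are independent centered real Gaussians of variance at most one, then
\[
\E\sup_\theta\Big|\sum_j\xi_jc_j(\theta)\Big|\le C_r\,N\,\delta^{1/(16r)}\sqrt{\log N},
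\]
where $C_r$ depends only on $r$.
\end{lem}

\begin{proof}
Set $K=\delta^{-1/(8r)}\in[1,N]$ and fix $\theta$. Independently replace each nonzero entry $\mu$ of each $\M_i$ by a random variable $\widetilde\mu$, as follows. With probability $1-1/K$ it is zero. Otherwise it equals $K(\pm1\pm\sqrt{-1})$, with signs of means $\operatorname{Re}\mu$ and $\operatorname{Im}\mu$. Then $\E\widetilde\mu=\mu$ and $\E|\widetilde\mu|^2=2K$. Call the resulting tuple $\widetilde\theta=(\widetilde\M_1,\dots,\widetilde\M_r)$, and note that $\widetilde\M_i/(2K)$ is an allowed value of $\M_i$.

Make the replacements in the order $i=1,\dots,r$. Step $i$ changes $\mb c$ by the diagonal of $(2K)^{i-1}\X_i(\widetilde\M_i-\M_i)\X_i'$, where $\X_i$ and $\X_i'$ come from an allowed tuple and are independent of $\widetilde\M_i$. Given the earlier steps, the expected squared norm of this change is at most
\[
(2K)^{2i-1}\sum_j\ \sum_{(a,b):(\M_i)_{ab}\ne0}|(\X_i)_{ja}|^2|(\X_i')_{bj}|^2
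\le(2K)^{2r}N\sqrt{\nu(\X_i)\nu(\X_i')}\le4^r\delta^{1/4}N .
\]
Here we used Cauchy--Schwarz and the fact that $\M_i$ is monomial. Thus $\E\|\mb c(\widetilde\theta)-\mb c(\theta)\|_2^2\le\rho^2$, where $\rho=r2^r\delta^{1/8}\sqrt N$. The expected number of nonzero entries in $\widetilde\theta$ is at most $rN/K$. By Markov's inequality, some realization has at most $2rN/K$ nonzero entries and satisfies $\|\mb c(\widetilde\theta)-\mb c(\theta)\|_2\le2\rho$.

As $\theta$ varies there are at most $J=(4rN^2+1)^{2rN/K}$ such realizations. The set of all $\mb c(\theta)$ is therefore covered by at most $J$ balls of radius $4\rho$ with centers in that set. Each center has norm at most $\sqrt N$. The usual bound for a maximum of Gaussians shows that the expected supremum is at most $4\rho\sqrt N+C\sqrt{N\log(2J)}$. Since $\log(2J)\le C_r(N/K)\log N$, the lemma follows.
\end{proof}

In the next two lemmas $\F$ is the $N\times N$ DFT matrix and $\bH=\F\diag(h)\F^*$, which is circulant. For diagonal contractions $\D_1,\dots,\D_k$ we write
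\[
\Y_k=\bH\D_k\,\bH\D_{k-1}\cdots\bH\D_1,\qquad \Y_0=\I .
\]

\begin{lem}\label{lem:words}
For each fixed $k\ge1$, as $N\to\infty$ and uniformly in $p$,
\[
\E\sup_{\bPi,\D_1,\dots,\D_k}\big|\tr(\bPi\Y_k)-\E\tr(\bPi\Y_k)\big|=o(N),
\]
where $\bPi$ ranges over monomial contractions and the inner expectation is taken with $\bPi$ and the $\D_i$ fixed.
\end{lem}

\begin{proof}
We first replace the Bernoulli variables by $h_j=\psi(g_j)$, where the $g_j$ are independent standard real Gaussians and $\psi:\mathbb R\to[0,1]$ is continuously differentiable with $|\psi'|\le L$. Then $\bH$ is a Hermitian contraction. Define
\[
\Delta_k=\sup_{\D_1,\dots,\D_k}\nu(\Y_k\F),\qquad
e_k=\sup_{\Z}\frac1N\,\E\sup_{\bPi,\D_1,\dots,\D_k}\big|\tr(\bPi\Y_k\Z)-\E\tr(\bPi\Y_k\Z)\big|,
\]
where $\Z$ ranges over deterministic contractions. We have $\Delta_0=1/N$, and we claim that for $k\ge1$,
\begin{align}
\E\Delta_k&\le e_k+N^{-1/2},\label{eq:rec1}\\
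e_k&\le C_kL\sqrt{\log N}\,\Big(\sum_{i<k}\E\Delta_i\Big)^{1/(16k+16)}.\label{eq:rec2}
\end{align}

To prove~\eqref{eq:rec1}, let $\X=\Y_k\F$. The matrix $(|X_{ab}|^2)$ has row and column sums at most one, so by the Birkhoff--von Neumann theorem it is dominated entrywise by a convex combination of permutation matrices. Hence, with $\pi$ ranging over permutations,
\[
\sum_{a,b}|X_{ab}|^4\le\max_\pi\sum_a|X_{a\pi(a)}|^2\le\max_\pi\sum_a|X_{a\pi(a)}|=\sup_{\bPi}|\tr(\bPi\X)| .
\]
A cyclic shift of $h$ by one place preserves its distribution. It conjugates $\bH$, and hence $\Y_k$, by a diagonal unitary matrix with distinct entries. It follows that $\E\Y_k$ is a diagonal contraction. Therefore $|\E\tr(\bPi\Y_k\F)|\le\sqrt N$, and taking $\Z=\F$ gives~\eqref{eq:rec1}.

To prove~\eqref{eq:rec2}, fix $\Z$ and write $\Phi(g)=\tr(\bPi\Y_k\Z)$. We use the rotation argument of Maurey and Pisier~\cite{Pisier}. Let $g'$ be an independent copy of $g$. For every $t$, the point $g\sin t+g'\cos t$ and its derivative in $t$ are independent standard Gaussian vectors. Integrating over $0\le t\le\pi/2$ gives
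\begin{equation}\label{eq:MP}
\E\sup|\Phi(g)-\E\Phi|\le\E\sup|\Phi(g)-\Phi(g')|\le\frac\pi2\,\E\sup\Big|\sum_jg_j'\,\partial_j\Phi(g)\Big| ,
\end{equation}
all suprema being over $\bPi$ and the $\D_i$. By the product rule, $\partial_j\Phi=\psi'(g_j)\sum_{i=1}^kc^{(i)}_j$, where $\mb c^{(i)}$ is the diagonal of
\[
\F^*\D_i\,(\bH\D_{i-1}\cdots\bH\D_1)\,\Z\,\bPi\,(\bH\D_k\cdots\bH\D_{i+1})\,\F
\]
and empty products equal $\I$. Given $g$, this has the form in Lemma~\ref{lem:width} with $r=k+1$. We check the hypothesis of that lemma for each variable factor.
\begin{itemize}
\item For $\D_l$ with $l\le i$, the product to its left has adjoint $\bH\D_{l+1}^*\cdots\bH\D_i^*\F$, so its value of $\nu$ is at most $\Delta_{i-l}$.
\item For $\bPi$, the product to its right has $\nu\le\Delta_{k-i}$.
\item For $\D_l$ with $l>i$, the product to its right has $\nu\le\Delta_{l-1-i}$.
\end{itemize}
All of these subscripts are less than $k$. We may thus apply Lemma~\ref{lem:width} conditionally on $g$, with $\delta=\max_{l<k}\Delta_l$ and $\xi_j=\psi'(g_j)g_j'/L$. Summing over $i$ and using Jensen's inequality in~\eqref{eq:MP} proves~\eqref{eq:rec2}.

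By induction, \eqref{eq:rec1} and~\eqref{eq:rec2} give $e_k+\E\Delta_k\le C_{k,L}N^{-c_k}$ for some $c_k>0$.

Finally, represent the Bernoulli variables as $h_j=1_{\{g_j\ge a\}}$ for a suitable $a$. Choose $\psi$ as above to agree with this indicator outside $[a-1/L,a+1/L]$. Then $\E\|h-\psi(g)\|_1\le N/L$. Replacing $h$ by $\psi(g)$ changes $\bH$ by $\|h-\psi(g)\|_1$ in nuclear norm, and so changes $\tr(\bPi\Y_k)$ by at most $k\|h-\psi(g)\|_1$. The quantity in the lemma is therefore at most $N(C_{k,L}N^{-c_k}+2k/L)$. Let $N\to\infty$ and then $L\to\infty$.
\end{proof}

\begin{lem}\label{lem:uniform}
For each fixed $\lambda>0$, as $N\to\infty$ and uniformly in $p$ and $m\le N$,
\[
\E\sup_{\A\in\mathcal A(m,N)}\big|d_\lambda(\A_S)-\E\,d_\lambda(\A_S)\big|=o(N).
\]
\end{lem}

\begin{proof}
Fix an integer $b\ge1$ and let $N>4b$. Put $\V=\A\F^*$. Since $\bH$ is an orthogonal projection and $\A_S\A_S^*=\V\bH\V^*$, we have $d_\lambda(\A_S)=d_\lambda(\V\bH)$. We simplify $\V$ in two steps, neither of which depends on $h$.

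Let $t_i/N$ be a multiple of $1/N$ nearest to $\omega_i$ modulo one. We always have $|V_{it}|\le w_i$. Summing a geometric series shows that $|V_{it}|\le w_i/(2\ell-1)$ when $t$ is at cyclic distance $\ell\ge1$ from $t_i$. Let $\V'$ be obtained by setting to zero the entries with $\ell>b$. Then
\[
\|\V-\V'\|_F^2\le2m\sum_{\ell>b}(2\ell-1)^{-2}\le N/b .
\]
Next, call $t$ \emph{heavy} if $\sum_{i:t_i=t}w_i^2>b^2$. Let $\V''$ be obtained from $\V'$ by setting to zero every row $i$ for which $t_i$ is heavy. There are at most $N/b^2$ heavy indices, so $\V'-\V''$ has at most $(2b+1)N/b^2\le3N/b$ nonzero columns. By~\eqref{eq:perturb},
\[
|d_\lambda(\V\bH)-d_\lambda(\V''\bH)|\le N/\sqrt{\lambda b}+3N/b .
\]

The positive semidefinite matrix $\W=(\V'')^*\V''$ has diagonal entries at most $(2b+1)b^2\le3b^3$, so all of its entries have modulus at most $3b^3$. They vanish beyond cyclic distance $2b$ from the diagonal. Thus $\W/(3b^3)$ is a sum of $4b+1$ matrices, each a cyclic shift times a diagonal contraction. In particular, $\|\W\|\le15b^4$. Choose a polynomial $P$, depending only on $b$ and $\lambda$, that is within $1/b$ of $t/(t+\lambda)$ on $[0,15b^4]$. Then
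\[
|d_\lambda(\V''\bH)-\tr P(\bH\W\bH)|\le N/b .
\]
Cyclic shifts commute with $\bH$ and conjugate diagonal matrices to diagonal matrices. Hence, for $k\ge1$, the trace $\tr(\bH\W\bH)^k=\tr(\bH\W)^k$ is a sum of $(4b+1)^k$ terms of the form $(3b^3)^k\tr(\bPi\Y_k)$, with $\bPi$ and the $\D_i$ determined by $\A$. By Lemma~\ref{lem:words}, the quantity to be bounded is at most $2N(1/\sqrt{\lambda b}+4/b)+o(N)$. Since $b$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first consider any sequence of integers $s\le m\le N$ with $N\to\infty$, $s/N\to\alpha\in(0,1)$, and $m/N\to\beta$. Let
\[
U=\liminf\ \frac1N\,\max_{|\Lambda|=s}\ \inf_{\A\in\mathcal A(m,N)}\tr(\A_\Lambda^*\A_\Lambda)^{-1}.
\]
We claim that if $U$ is finite, then
\begin{equation}\label{eq:claim}
U(\beta-\alpha)\ge\alpha(1-\alpha).
\end{equation}
Take $p=s/N$, fix $\lambda>0$, and let $\gamma_\lambda=\limsup N^{-1}\sup_\A\E\,d_\lambda(\A_S)$. Lemma~\ref{lem:fixed} gives $\gamma_\lambda\le\alpha$ and
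\[
\gamma_\lambda(1-\gamma_\lambda)\le\frac{\alpha-\gamma_\lambda}{\lambda}\,(\beta-\gamma_\lambda).
\]
By Lemma~\ref{lem:uniform} and the bound $\E\big||S|-s\big|\le\sqrt N$, some realization of $S$ has $|S|=s+o(N)$ and $\sup_\A d_\lambda(\A_S)\le\gamma_\lambda N+o(N)$. Add or remove $o(N)$ indices to obtain a set of size $s$. By~\eqref{eq:perturb} this set satisfies the same bound, so~\eqref{eq:ridge} gives $U\ge(\alpha-\gamma_\lambda)/\lambda$. Consequently $\gamma_\lambda(1-\gamma_\lambda)\le U(\beta-\gamma_\lambda)$, and $\gamma_\lambda\to\alpha$ as $\lambda\to0$. This proves~\eqref{eq:claim}.

Now let $\tau=\max_{|\Lambda|=s}\tau(\Lambda)$. As in~\cite{DMNW}, the bound $\|\A_\Lambda\|_F^2\le sm/n$ gives $\tau\ge ns/m$. By Lemma~\ref{lem:bayes}, it remains to rule out a sequence with $s\to\infty$ and
\begin{equation}\label{eq:contra}
\frac{ns}m\le\tau<\frac{s(n-s)}{(1+\varepsilon)m-s}.
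\end{equation}
These inequalities imply $\varepsilon nm<s(n-m)$, and hence $s>\varepsilon m$ and $m<(1-\varepsilon)n$. Fix an integer $K>1+1/\varepsilon$ and set $N=\min\{n,Km\}$. Passing to a subsequence, we may assume that $s/N\to\alpha\in(0,1)$, that $m/N\to\beta$, and that either $N=n$ throughout or $N=Km$ throughout.

The first $N$ columns of a matrix in $\mathcal A(m,n)$ form $\sqrt{N/n}$ times a matrix in $\mathcal A(m,N)$. Considering supports in $\{0,\dots,N-1\}$ thus gives $U\le\liminf\tau/n$. By~\eqref{eq:contra}, $U$ is finite and
\[
U(\beta-\alpha)\le\frac{\alpha(\beta-\alpha)}{(1+\varepsilon)\beta-\alpha}\,\limsup\Big(1-\frac sn\Big)\le\frac{\alpha}{1+\varepsilon}\,\limsup\Big(1-\frac sn\Big).
\]
If $N=n$, the right side equals $\alpha(1-\alpha)/(1+\varepsilon)$. If $N=Km$, it is at most $\alpha/(1+\varepsilon)<\alpha(1-1/K)\le\alpha(1-\alpha)$. Both cases contradict~\eqref{eq:claim}.
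\end{proof}

\section{Optimal adaptivity through volume sampling}\label{sec:upper}

We next ask whether~\eqref{eq:manova} can be attained on every support. When the support is known, it suffices to draw a set $T$ of $m$ rows with probability proportional to $\det(\F_{T,\Lambda}^*\F_{T,\Lambda})$, where $\F$ again denotes the $n\times n$ DFT. This is called volume sampling~\cite{AB}. When the support is unknown, one can follow~\cite{DMNW} and spend a first batch of measurements on finding it. If $m$ is comparable to $s$, however, this batch is a constant fraction of the budget, and its rows may be poorly suited to $\Lambda$.

To avoid this loss we use a decomposition exploited by Derezi\'nski, Warmuth, and Hsu~\cite{DWH}: a volume sample of size $m$ consists of a volume sample of size $s$ together with $m-s$ ordinary random rows. We can therefore take the random rows first and use them to find the support.

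\begin{theorem}\label{thm:upper}
Let $3s\le m\le n$. If $n$ is prime, then
\begin{equation}\label{eq:upper}
\lim_{R\to\infty}M(R)\le\frac{n-s+1}{m-s+1}\,s\sigma^2 ,
\end{equation}
and this bound is achieved by a two-stage procedure in which only the last $s$ rows depend on the data. For general $n$, the same bound holds with denominator $m-3s+1$.
\end{theorem}

\begin{proof}
Suppose first that $\Lambda$ is known; this part needs only $s\le m\le n$. Put the rows of $\F$ in a uniformly random order $t_1,\dots,t_n$. Independently, draw a set $B_\Lambda$ of $s$ rows, choosing $B$ with probability $|\det\F_{B,\Lambda}|^2$. These probabilities sum to one by the Cauchy--Binet formula. Let $T_\Lambda$ consist of $B_\Lambda$ and the first $m-s$ rows in the ordering that lie outside $B_\Lambda$. Then $|T_\Lambda|=m$ and
\begin{equation}\label{eq:contain}
\{t_1,\dots,t_{m-s}\}\subseteq T_\Lambda\quad\text{for every }\Lambda .
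\end{equation}
Write $\G_T=\F_{T,\Lambda}^*\F_{T,\Lambda}$. By Cauchy--Binet, $T_\Lambda$ equals $T$ with probability $\det\G_T/\binom{n-s}{m-s}$. For each $j\in\Lambda$, the same formula shows that the principal minors of $\G_T$ omitting $j$ sum over $T$ to $\binom{n-s+1}{m-s+1}$. As in~\cite{AB}, Cramer's rule gives
\begin{equation}\label{eq:volume}
\E\tr\G_{T_\Lambda}^{-1}\le s\binom{n-s+1}{m-s+1}\Big/\binom{n-s}{m-s}=s\,\frac{n-s+1}{m-s+1}.
\end{equation}
Thus least squares on the rows $T_\Lambda$ has MSE at most the right side of~\eqref{eq:upper}.

Now let $\Lambda$ be unknown and $n$ prime. Draw the ordering, and a set $B_{\Lambda'}$ for every $\Lambda'$ of size $s$, independently of the noise. In the first stage, measure the rows $t_1,\dots,t_{m-s}$. Let $\widetilde\x$ be a least squares fit among $s$-sparse vectors, and let $\widehat\Lambda$ be a set of size $s$ containing its support. In the second stage, measure the remaining rows of $T_{\widehat\Lambda}$; by~\eqref{eq:contain} there are exactly $s$ of them. Return the least squares fit $\widehat\x$ on $\widehat\Lambda$ based on all $m$ observations.

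Chebotarev's theorem (see~\cite{Tao}) states that every square submatrix of $\F$ is invertible when $n$ is prime. Since $m-s\ge2s$, there is a $\kappa>0$, depending only on $n$, such that the first-stage matrix $\A_1$ satisfies $\|\A_1\mb v\|_2\ge\kappa\|\mb v\|_2$ for all $2s$-sparse $\mb v$. The optimality of $\widetilde\x$ gives $\|\widetilde\x-\x\|_2\le2\|\z\|_2/\kappa$. Hence, if $\x\in\mathcal X_\Lambda(R)$ and $\|\z\|_2<\kappa R/2$, then $\widehat\Lambda=\Lambda$ and $\widehat\x$ coincides with the known-support estimator.

In every case, $\widehat\x-\widetilde\x$ is supported on $\widehat\Lambda$, where it equals $\A_{\widehat\Lambda}^\dagger(\A(\x-\widetilde\x)+\z)$. Only finitely many matrices can occur, so $\|\widehat\x-\x\|_2\le C\|\z\|_2$ with $C$ independent of $\x$ and $R$. The MSE therefore exceeds the right side of~\eqref{eq:upper} by at most $C^2\,\E[\|\z\|_2^2\,1_{\{\|\z\|_2\ge\kappa R/2\}}]$, which tends to zero as $R\to\infty$.

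For general $n$, use the rows $0,\dots,2s-1$ in the first stage. Any $2s$ of their columns form an invertible Vandermonde matrix. Then run the known-support procedure on $\widehat\Lambda$ with $m-2s$ fresh measurements. The same argument applies.
\end{proof}

Combining the two theorems determines the high-SNR minimax risk.

\begin{cor}\label{cor:exact}
As $s\to\infty$, formula~\eqref{eq:main} holds uniformly over primes $n$ and $3s\le m\le n$. It also holds for arbitrary $n\ge m$ if $m/s\to\infty$. If the support is revealed to the procedure, then the minimax risk is $(1+o(1))\frac{n-s}{m-s}s\sigma^2$ for all $n\ge m$ and all $R>0$, provided that $\liminf m/s>1$.
\end{cor}

\begin{proof}
In each case $m/(m-s)$ is bounded, so $(1+\varepsilon)m-s=(1+O(\varepsilon))(m-s)$ and Theorem~\ref{thm:lower} gives the lower bound. The upper bound follows from Theorem~\ref{thm:upper} in the first two cases, and from~\eqref{eq:volume} in the third.
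\end{proof}

\section{Case study: signals with weak entries}\label{sec:weak}

We finally return to the quantity $M'(R)$ in~\eqref{eq:old}. A single large entry satisfies the constraint $\|\x\|_2\ge R$, and the other entries can then be placed just below the level at which they can be located. This produces a logarithmic factor, whose constant can be identified by a short argument.

\begin{theorem}\label{thm:weak}
Suppose that $s\to\infty$ and $n/s\to\infty$. Then, uniformly in $m$ and $R$,
\[
M'(R)\ge(1-o(1))\,\frac nm\,s\sigma^2\log(n/s).
\]
If also $m/(s\log^2s\,\log n)\to\infty$, then a nonadaptive choice of rows achieves MSE at most $(1+o(1))\frac nm s\sigma^2\log(n/s)$ on all $s$-sparse vectors.
\end{theorem}

The lower bound uses the prior with one nonzero entry per block, which is standard for nonadaptive problems~\cite{SC,GGWM}, together with the device of revealing part of the support, as in~\cite{AS}. The upper bound combines soft thresholding with a one-step bias correction in the spirit of~\cite{ZZ}.

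\begin{proof}
Put $v=n\sigma^2/m$ and $b=\lfloor n/s\rfloor$. Fix $\varepsilon\in(0,1)$ and let $\mu=\sqrt{(1-\varepsilon)v\log b}$. Set one coordinate of $\x$ equal to $R$, and choose $s-1$ disjoint blocks of $b$ other coordinates. Independently in each block, place one entry equal to $\mu$ at a uniformly random position.

Consider one block, and reveal all the others, which can only decrease the Bayes risk. Let $P_j$ be the law of the rows and observations when the entry is at position $j\in\{1,\dots,b\}$ of the block, and let $P_0$ be their law when the block is empty. Write $L_j=dP_j/dP_0$, and let $a_{ij}$ be the entry of $\mb a_i$ at position $j$. Under $P_j$,
\[
\log L_j=\frac{\mu^2}{v}+\frac{2\mu}{\sigma^2}\sum_{i=1}^m\operatorname{Re}(\overline{a_{ij}}z_i).
\]
Since $|a_{ij}|^2=1/n$ whichever row is chosen, the second term is a sum of martingale differences with total variance $2\mu^2/v\le2\log b$. Chebyshev's inequality gives $P_j(L_j>b^{1-\varepsilon/2})\le8/(\varepsilon^2\log b)$. The posterior probabilities $\pi_j=L_j/\sum_lL_l$ therefore satisfy
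\[
\E\sum_j\pi_j^2=\frac1b\sum_j\E_{P_j}\pi_j\le\frac8{\varepsilon^2\log b}+b^{-\varepsilon/2}\sum_j\E_{P_0}\pi_j=o(1).
\]
The Bayes risk in this block is $\mu^2(1-\E\sum_j\pi_j^2)=(1-o(1))\mu^2$. Summing over the blocks and letting $\varepsilon\to0$ proves the lower bound.

For the upper bound, fix a small $\delta\in(0,1/2)$. By the theorem of Haviv and Regev~\cite{HR}, there are $q\le C_\delta s\log^2s\,\log n$ rows of $\F$, possibly repeated, which after scaling by $\sqrt{n/q}$ preserve the squared norm of every $3s$-sparse vector up to a factor $1\pm\delta$. Discarding $o(m)$ measurements, we may assume that $q$ divides $m$, and we repeat these rows $m/q$ times. Let $\B=\sqrt{n/m}\,\A$, which has the same property, and let $\w=\sqrt{n/m}\,\B^*\z$. Each $w_j$ is $\mathcal{CN}(0,v)$. Put $\theta=\sqrt{v\log(n/s)}$ and $\zeta^2=\sum_j(|w_j|-\theta)_+^2$. Then
\[
\E\zeta^2\le\sum_j\E(|w_j|^2-\theta^2)_+=nve^{-\theta^2/v}=sv .
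\]
An $s$-sparse least squares fit $\widetilde\x$ satisfies $\|\B(\widetilde\x-\x)\|_2^2\le2|\w^*(\widetilde\x-\x)|$, and hence $\|\widetilde\x-\x\|_2\le4(\theta\sqrt{2s}+\zeta)$. Form
\[
\widetilde\x+\B^*\big(\sqrt{n/m}\,\y-\B\widetilde\x\big)=\x+\w+\mb e,\qquad \mb e=(\I-\B^*\B)(\widetilde\x-\x).
\]
Any $s$ coordinates of $\mb e$ have norm at most $\delta\|\widetilde\x-\x\|_2$. Let $\u$ be obtained from $\x+\w+\mb e$ by soft thresholding the moduli at level $\theta$, and let $\widehat\x$ be the restriction of $\u$ to a set $J$ of its $s$ largest entries. If $\Lambda\supseteq\supp(\x)$ has size $s$, then $\|\u_{\Lambda\setminus J}\|_2\le\|\u_{J\setminus\Lambda}\|_2$, so
\[
\|\widehat\x-\x\|_2\le\|(\u-\x)_\Lambda\|_2+2\|\u_{J\setminus\Lambda}\|_2\le\theta\sqrt s+\|\w_\Lambda\|_2+2\zeta+3\delta\|\widetilde\x-\x\|_2 .
\]
The root mean squared error is thus at most $(1+17\delta)\theta\sqrt s+9\sqrt{sv}$. Since $\theta^2/v\to\infty$ and $\delta$ can be taken arbitrarily small, the upper bound follows.
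\end{proof}

\section{Discussion}\label{sec:discussion}

The bound~\eqref{eq:old} would be tight at high SNR if a procedure could make the columns on the support orthogonal. We have shown that with a number of Fourier measurements proportional to the sparsity, this is impossible in the worst case. The best achievable error is the MANOVA value~\eqref{eq:manova} associated with blind sampling of a random support. For prime $n$ and $m\ge3s$, one round of adaptation secures this value on every support.

Several questions are not settled here. For an unknown support, our bounds do not meet when $m<3s$, or when $n$ is composite and $m/s$ is bounded. We have not made $s_0(\varepsilon)$ explicit. The procedure of Section~\ref{sec:upper} uses an exhaustive search, and we have no useful estimate of how large $R$ must be for it to succeed. Finally, when weak entries are allowed, the exact risk for $m$ of order $s\log(n/s)$ remains to be determined.

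\end{document}
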